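# Span-Agnostic Oracle Inequalities for Average-Reward RL over Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zurek and Chen showed that in a tabular average-reward Markov decision process (MDP), a learner can compete with every constant-gain policy at a rate set by that policy's own bias span, without knowing any span. We characterize the cost of this oracle inequality over an arbitrary model class. Suppose that $\psi(m)$ queries suffice to estimate the probability of one given set of next states, at all state-action pairs, as accurately as $m$ direct samples would. Then $\psi(\widetilde O(H/\varepsilon^2))$ queries suffice to come within $\varepsilon$ of every constant-gain policy of span at most $H$, for all $\varepsilon$ and unknown $H$. Conversely, constant-accuracy learning with known span, in the MDPs that the class can drive, yields such an estimator.

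We deduce optimal rates for linear MDPs, linear mixture MDPs and MDPs with shared sources of randomness, and a rate linear in $H$ under bounded eluder dimension. We also show that the plug-in approach does not extend. With one shared source it can require order $H^2/\varepsilon^2$ samples, even if its discount factor is chosen in hindsight.

## 1 Introduction

In average-reward reinforcement learning (RL), the span of a bias function plays the role of the horizon. It is a property of the unknown dynamics, and it varies from one policy to another. For tabular MDPs with $S$ states and $A$ actions, Zurek and Chen (2025) showed that neither fact is an obstacle. Without being told any span, their algorithm uses $\widetilde O(SAH/\varepsilon^2)$ simulator calls to come within $\varepsilon$ of every constant-gain policy of span at most $H$.

This guarantee matters most in large systems, where optimal policies are complicated and good heuristics are simple. Its proof, however, needs independent samples at every state-action pair, and its authors leave the non-tabular case open. For a structured class, what replaces $SA$? Does the dependence on $H$ stay linear? Is it still free not to know $H$?

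We answer these questions by comparing RL with a one-step problem: estimating the probability that the next state lies in a given set.

- Any estimator for that problem yields the oracle inequality, and a stopping rule for a target accuracy, with logarithmic overhead (Theorems 2 and 3).
- The two problems are equivalent once the class is allowed to drive known finite-state machines (Theorem 4). For such families, knowledge of the span is worth at most logarithmic factors.
- The reduction gives optimal rates for standard non-tabular classes (Theorems 6 and 7). The plug-in approach can lose a factor of $H$ (Theorem 8).

### 1.1 Related Work

The tabular rate $SAH/\varepsilon^2$ was shown to be necessary by Wang, Wang and Yang (2022), and sufficient for known $H$ by Zurek and Chen (2024). Zurek and Chen (2025) removed this knowledge and proved the oracle inequality. Zurek and Chen (2026) determined the logarithmic factor for known $H$ and nonadaptive sampling. These upper bounds solve an empirical MDP and use leave-one-out arguments descended from Agarwal, Kakade and Yang (2020).

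The closest work in technique is Chen, Lu and Zhang (2026), who attain the tabular rate with a span-agnostic model-free algorithm. We use three of their devices: dyadic reuse of estimates along slowly moving iterates (see also Jin et al., 2024), a variance bound for optimistic iterates, and the selection of each state's action from its own iteration. Their theorems are tabular and concern the optimal bias. We place these devices in an undiscounted feasibility test, modeled on progress measures for energy games (Brim et al., 2011), which lets us compete with arbitrary policies.

For discounted linear MDPs with a simulator, optimal rates are known with anchor states (Yang and Wang, 2019) or at high accuracy (Kitamura et al., 2023). Average-reward work with function approximation has mostly studied regret (Wu, Zhou and Gu, 2022; He, Zhong and Yang, 2024), which does not by itself produce a good stationary policy. Wan et al. (2024) and Pla et al. (2026) study exogenous inputs.

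Square-root distances between probabilities are known to give small-loss bounds (Foster and Krishnamurthy, 2021). They give variance-dependent bounds when a whole distribution is learned (Wang et al., 2024). Our Lemma 9 shows that logarithmically many events are enough.

| Model class | Queries | Reference |
|---|---|---|
| Tabular | $SAH/\varepsilon^2$ | Zurek and Chen (2025) |
| Any class with estimation cost $\psi$ | $\psi(H/\varepsilon^2)$ | Theorems 2–4 |
| Linear or linear mixture, dimension $d$ | $d\min\{d,\log(SA)\}H/\varepsilon^2$ | Theorems 6 and 7 |
| Eluder dimension $d$ | $d^2H/\varepsilon^2$ | Theorem 6 |
| $K$ shared sources | $K\log(SA)H/\varepsilon^2$ | Theorems 6 and 7 |

**Table 1.** Queries that suffice, up to logarithmic factors, to come within $\varepsilon$ of every constant-gain policy of span at most $H$, where $H\ge1$. No algorithm in the table is given $H$.

## 2 Problem Setup

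An MDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, an unknown kernel $P$, and a known reward $r\in[0,1]^{\mathcal S\times\mathcal A}$. For $f\in\mathbb R^{\mathcal S}$ write
$$Pf(s,a)=\sum_{s'}P(s'|s,a)f(s'),\qquad \mathbb Vf=P(f^2)-(Pf)^2,\qquad \mathcal Lf(s,a)=Pf(s,a)-f(s).$$
Inequalities between functions are pointwise. The letters $C,c$ denote positive absolute constants.

**Average-reward criterion.** Policies are stationary and may be randomized. A policy $\pi$ has kernel $P_\pi$, limiting matrix $P_\pi^\infty$, gain $\rho^\pi=P_\pi^\infty r_\pi$ and bias $h^\pi$. Let $\|h\|_{\rm span}=\max h-\min h$. We use three standard facts (Puterman, 1994).

- The bias is determined by $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$ and $P_\pi^\infty h^\pi=0$.
- If $r_\pi+P_\pi f-f\ge g$ for a scalar $g$, then $\rho^\pi\ge g$. The same holds with both inequalities reversed.
- In a weakly communicating MDP the optimal gain $\rho^\star$ is constant, and the optimal bias satisfies $\max_a(r+\mathcal Lh^\star)(s,a)=\rho^\star$.

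For $M\ge0$ define the best gain that has a certificate of span $M$:
$$\rho_M=\max_{v\in[0,M]^{\mathcal S}}\ \min_s\max_a\,(r-\mathcal Lv)(s,a)\ \in[0,1].$$
Taking $v=\max h^\pi-h^\pi$ shows that
$$\rho_M\ge\rho^\pi\quad\text{whenever $\rho^\pi$ is constant and }\|h^\pi\|_{\rm span}\le M.\tag{1}$$

**Model classes.** The true model belongs to a known class. Each model specifies $P$ and the distribution of the answer to each possible query. Queries may be adaptive, and answers use fresh randomness. The main example is the generative model, where query $(s,a)$ returns a draw from $P(\cdot|s,a)$.

An *event estimator of cost $\psi$* takes a set $E\subseteq\mathcal S$, a *precision* $m\ge1$ and $\delta\in(0,1)$. It makes at most $\psi(m,\delta)$ queries and returns $\widehat p\in[0,1]^{\mathcal S\times\mathcal A}$. Under every model in the class, with probability at least $1-\delta$,
$$\max_{s,a}\Big|\sqrt{\widehat p(s,a)}-\sqrt{P(E|s,a)}\Big|\le\frac1{\sqrt m}.\tag{2}$$
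Up to constants, this asks for error $\sqrt{p/m}+1/m$ on a probability $p$.

We call $\psi$ *regular* if $\psi(m,\delta)/m$ is nondecreasing in $m$ and nonincreasing in $\delta$. In that case, calls at level $\delta$ whose precisions sum to at most $\bar n$ use at most $\psi(\bar n,\delta)$ queries in total.

## 3 Main Results

Our algorithms see data only through the event estimator. They use it inside a subroutine $\mathrm{Lower}(f,k)$, defined in Appendix A.1, which returns a lower estimate of $Pf$ from $4(k+2)$ event probabilities.

### 3.1 Fixed-$n$ Setting

Algorithm 1 tests a candidate gain $g$. Each state carries a counter $u_t(s)$, which rises whenever no action appears able to sustain that gain. The policy is selected using scores computed from the counters. For $0\le t\le T=2^J$, let $t_k=2^k\lfloor t/2^k\rfloor$ and $t_k^-=\max\{t_k-2^k,0\}$, and set
$$\Phi_t=\sum_{k=0}^{J-1}\Big(2^{-k}\big(u_{t_k}-u_{t_k^-}\big)^2+2\eta\,u_{t_k^-}\Big),\qquad z_t=\eta t-u_t+\Phi_t-3\eta^2\sum_{k=0}^{J-1}t_k.\tag{3}$$

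**Algorithm 1: Gain Test.** *Input:* $g\in[0,1]$, $T=2^J$ with $J\ge1$, and a step size $0<\eta\le1/(6J)$.

1. Set $u_0=0\in\mathbb R^{\mathcal S}$ and $\ell_0=0\in\mathbb R^{\mathcal S\times\mathcal A}$.
2. For $t=0,\dots,T-1$:
   - If $t>0$, let $2^k$ be the largest power of two dividing $t$, and set $\ell_t=\ell_{t-2^k}+\mathrm{Lower}(u_t-u_{t-2^k},k)$.
   - Let $a_t(s)$ maximize $(r-\ell_t)(s,\cdot)$. State $s$ *passes* if $(r-\ell_t)(s,a_t(s))+u_t(s)\ge g-\eta$.
   - Set $u_{t+1}(s)=u_t(s)$ if $s$ passes, and $u_{t+1}(s)=u_t(s)+\eta$ otherwise.
3. Let $w=\max_{0\le t\le T}z_t$. If $w(s)>0$, set $\pi(s)=a_t(s)$, where $t+1$ is the first time attaining the maximum at $s$. Otherwise choose $\pi(s)$ arbitrarily.
4. Return $\pi$. The test *accepts* if $w>0$ at every state. It *certifies an upper bound* if $u_T>0$ at every state.

**Lemma 1.** *The precisions used by Algorithm 1 sum to at most $2^{12}(J+1)^4T/\eta$. If all its estimates satisfy (2), then:*

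1. *If the test accepts, then $\rho^\pi\ge g-5J\eta$.*
2. *If $\rho_M\ge g$ for some $M<\eta T/2$, then the test accepts.*
3. *If the test certifies an upper bound, then $\rho^\star\le g$.*
4. *If $P$ is weakly communicating, $\|h^\star\|_{\rm span}<\eta T/2$ and $g>\rho^\star+5J\eta$, then the test certifies an upper bound.*

For $\eta$ a negative power of two, define $\mathrm{Bisect}(\eta,T)$ as follows. Start from $[g_-,g_+]=[0,1]$ and an arbitrary policy. While $g_+-g_->\eta$, test the midpoint. If the test accepts, move $g_-$ there and keep the returned policy. Otherwise move $g_+$ there. Return $g_-$ and the policy last kept.

**Algorithm 2: Span-Agnostic Learning.** *Input:* $n=2^q$ with $q\ge1$, and $\delta$.

1. Let $\bar n=2^{12}(q+1)^6n$. Give each estimator call failure probability $\delta/\bar n$.
2. For each power of two $\eta\in[n^{-1/2},1/(6q)]$, run $\mathrm{Bisect}(\eta,\eta n)$ and assign its policy the value $g_--5\eta\log_2(\eta n)$.
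3. Add an arbitrary policy with value $0$. Return the largest value $\widehat\rho$ and its policy $\widehat\pi$.

**Theorem 2.** *Suppose the class has an event estimator of regular cost $\psi$. Algorithm 2 makes at most $\psi(\bar n,\delta/\bar n)$ queries. With probability at least $1-\delta$,*
$$\rho^{\widehat\pi}\ \ge\ \widehat\rho\ \ge\ \sup_{M\ge0}\Big\{\rho_M-17\log_2(n)\sqrt{\tfrac{M+1}{n}}\Big\}\ \ge\sup_{\pi:\ \rho^\pi\text{ constant}}\Big\{\rho^\pi-17\log_2(n)\sqrt{\tfrac{\|h^\pi\|_{\rm span}+1}{n}}\Big\}.$$

The last expression is the oracle inequality of Zurek and Chen (2025), with $n$ now measuring precision instead of samples per pair. The output policy is deterministic, and the guarantee holds from every initial state. No communication assumption or minimum sample size is needed.

### 3.2 Fixed-$\varepsilon$ Setting

The same test also supplies a stopping rule.

**Algorithm 3: Certified Learning.** *Input:* $\varepsilon\in(0,1]$ and $\delta$. For $i=1,2,\dots$:

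1. Let $\eta$ be the largest negative power of two with $12\eta\log_2(2^{i+1}/\eta)\le\varepsilon$. Set $T=2^J=2^{i+1}/\eta$ and $n_i=2^{12}(J+1)^5T/\eta$. Give each estimator call failure probability $\delta/(2^in_i)$.
2. Obtain $g_-$ and $\widehat\pi$ from $\mathrm{Bisect}(\eta,T)$. Set $\widehat L=g_--5J\eta$ and $\widehat U=g_-+7J\eta$.
3. Stop if $\widehat U\ge1$, or if Algorithm 1 with $g=\widehat U$ certifies an upper bound.

**Theorem 3.** *Suppose the class has an event estimator of regular cost $\psi$, and $P$ is weakly communicating. Let*
$$H=\|h^\star\|_{\rm span}+1,\qquad \bar n=CH\varepsilon^{-2}\log^7(4H/\varepsilon).$$
*With probability at least $1-\delta$, Algorithm 3 stops after at most $\psi(\bar n,\delta/\bar n^2)$ queries, and*
$$\widehat L\le\rho^{\widehat\pi}\le\rho^\star\le\widehat U,\qquad \widehat U-\widehat L\le\varepsilon.$$

### 3.3 A Converse

A class can be easy to control and hard to estimate, for instance when it has one action. A converse must therefore allow other decision problems built on the same unknown model. Problems that read one bit per step are enough.

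A *driven MDP* is specified by a set $E\subseteq\mathcal S$ and has its own known finite states, actions and rewards. Each of its state-action pairs has a known label $x\in\mathcal S\times\mathcal A$ and two known successors. It moves to the first with probability $P(E|x)$ and to the second otherwise. The learner makes the same queries as before.

In a driven MDP, every event has probability $0$, $1$, $P(E|x)$ or $P(E^c|x)$. It therefore has an event estimator of cost $2\psi(m,\delta/2)$, and Theorem 2 applies to it.

**Theorem 4.** *Suppose that for every driven MDP and every given $H\ge1$, some algorithm makes at most $\varphi(H,\delta)$ queries and, with probability at least $1-\delta$, returns a policy satisfying*
$$\rho^{\widehat\pi}\ge\rho^\pi-\tfrac18\quad\text{for all constant-gain $\pi$ with }\|h^\pi\|_{\rm span}\le H.\tag{4}$$
*Then the class has an event estimator of cost $\varphi(404m,\delta)$. If the hypothesis holds only for weakly communicating driven MDPs, it has one of cost $\varphi(404R^2m,\delta)$, where $R=\lceil3\log(2SA)\rceil$.*

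**Corollary 5.** *For any model class and regular $\psi$, the following are equivalent, up to replacing $\psi(m,\delta)$ by $\psi(m',\delta/m')$ with $m'=Cm\log^8(2m)$.*

1. *There is an event estimator of cost $\psi$.*
2. *In the original MDP with any reward, and in every driven MDP, $\psi(n,\delta)$ queries give $\rho^{\widehat\pi}\ge\rho^\pi-\sqrt{(\|h^\pi\|_{\rm span}+1)/n}$ for all constant-gain $\pi$, with probability at least $1-\delta$.*
3. *In every driven MDP with $H$ given, $\psi(H,\delta)$ queries give (4) with probability at least $1-\delta$.*

Thus a learner that knows the span and reaches only constant accuracy can be converted into one that reaches every accuracy without knowing the span.

### 3.4 Concrete Model Classes

We consider three kinds of classes. The first two use a generative model.

**Affine classes.** For every $E$, the function $P(E|\cdot)$ lies in a known affine space of dimension at most $d$, which may depend on $E$. Examples are linear MDPs, where $P(\cdot|s,a)=\phi(s,a)^\top\mu$ with known $\phi$, and linear mixtures $P=\sum_{i\le d}\theta_iP_i$ with known $P_i$.

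**Bounded eluder dimension.** For every $E$, the function $P(E|\cdot)$ lies in a known class $\mathcal F_E$ whose eluder dimension at scale $\alpha$ is at most $d(\alpha)$ (Russo and Van Roy, 2013). We take $d(\alpha)\ge1$ and nonincreasing. This bounds the length of any sequence $x_1,x_2,\dots$ for which, for some $\alpha'\ge\alpha$, each $x_l$ admits $F,F'\in\mathcal F_E$ with
$$\sum_{i<l}(F-F')^2(x_i)\le\alpha'^2\qquad\text{and}\qquad|F-F'|(x_l)>\alpha'.$$

**Shared sources.** There are $K$ unknown distributions on arbitrary spaces, and a query returns a draw from one of them. The next state is a known, possibly randomized, function of $(s,a)$ and one independent draw from each. This covers systems with exogenous demands or arrivals. It also covers factored MDPs with a generative model, with one source for each factor and each value of its parents. Tabular MDPs have $K=SA$.

**Theorem 6.** *Let $\iota=\log(2m/\delta)$. The following regular costs are achievable.*

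1. *Affine classes: $C\,m\,d\,\iota\,(\min\{d,\log(2SA)\}+\iota)$.*
2. *Bounded eluder dimension: $C\,m\,d^2\,\iota\,(\iota+\log d)$, where $d=d(1/(8m))$.*
3. *Shared sources: $C\,m\,K\log(2SA/\delta)$.*

Theorem 2 now gives the rates in Table 1. The affine bound needs no anchor states or norm bounds, and the eluder bound needs no covering number.

**Theorem 7.** *Let $K,k\ge1$ be integers, $H\ge2$ and $\varepsilon\le1/56$. There is a family of communicating MDPs with $S=K+1$, $A=2^k$ and $\|h^\star\|_{\rm span}\le H$ that has $K$ shared sources and is also a linear MDP class of dimension $d=K(k+1)+1$. Finding an $\varepsilon$-optimal policy with probability $3/4$ requires*

- *$cKkH/\varepsilon^2$ queries when the sources are sampled;*
- *$cKk^2H/\varepsilon^2$ queries when only next states are observed.*

The first bound has order $K\log(A)H/\varepsilon^2$. The second has order $d\log(A)H/\varepsilon^2$, which is $d^2H/\varepsilon^2$ when $K=1$. So the affine and shared-source rates are optimal in the worst case, up to the logarithmic factors hidden in Table 1.

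### 3.5 Suboptimality of the Plug-in Approach

With one shared source, the plug-in approach draws $n$ samples, replaces the source by their empirical distribution, and solves the resulting discounted MDP.

**Theorem 8.** *Let $H\ge1$ and $\varepsilon\le1/12$. There is a communicating MDP with one source, two actions, $\lceil(H/\varepsilon)^4\rceil+2$ states and $\|h^\star\|_{\rm span}=H$ with the following property. Suppose that*
$$H/\varepsilon\le n\le H^2/(140\varepsilon^2).$$
*Then with probability at least $0.99$, simultaneously for all $\gamma\in(0,1)$, every optimal policy of the $\gamma$-discounted empirical MDP has true gain at most $\rho^\star-\varepsilon/2$ from some state.*

Algorithm 3 solves this instance with $\widetilde O(H/\varepsilon^2)$ samples. No rule for calibrating the plug-in discount factor can match that rate.

## 4 Proof Sketches

### 4.1 Proof sketch for Theorems 2 and 3

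We first turn event probabilities into means. An integer-valued function is a telescoping sum of roundings at dyadic scales, and each term depends on only four events. The grids can be shifted so that every term vanishes near the mean. The events that matter then have small probability, which is where (2) is most accurate. The resulting error scales with the standard deviation.

In Algorithm 1, lower estimates make the test optimistic, so the counters stay below every certificate for the gain $g$. This is the only role of the comparator, and it explains why the bound involves the comparator's span.

Optimism also gives $\mathcal Lu_t\ge-1$. From this, the error at time $t$ is at most $3J\eta+\mathcal L\Phi_t$, and the second term has long-run average zero under every policy. Maximizing the scores over time combines inequalities from different iterations into one certificate.

### 4.2 Proof sketch for Theorems 4 and 8

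For Theorem 4, we build an MDP in which an action is a guess for $\sqrt{P(E|x)}$. The MDP checks the guess on $O(m)$ bits and pays only if it is accurate. The span is $O(m)$, and any good policy reveals accurate guesses.

For Theorem 8, the state stores one draw from the source and earns a bonus of order $H$ if that draw repeats. Repeats have probability $1/n$ in the empirical model and are negligible in the true one. A plug-in policy with a long horizon keeps paying to chase them. A separate part of the MDP makes short horizons fail.

## 5 Conclusion

The span-agnostic oracle inequality holds in every model class at the cost of estimating event probabilities, and this cost is necessary for the MDPs the class can drive. Our results concern queries. The acceptance check and the sampling designs optimize over all states, and we do not claim running times independent of $S$. It also remains open to reduce the logarithmic overhead and the number of sequential estimator calls.

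## Appendix A: Proofs of Main Theorems

This appendix proves the upper bounds and the converse. Appendix B contains the examples for Theorems 7 and 8.

### A.1 From events to means

For $0\le j\le k+1$ and $0\le i\le3$, let
$$G_{j,i}=\big\{y\in\{0,\dots,2^k\}:\ \lfloor y/2^{j-1}\rfloor\equiv i\pmod 4\big\}.$$

**Lemma 9.** *Let $\nu,\nu'$ be distributions on $\{0,\dots,2^k\}$, and let $\sigma^2$ be the variance of $\nu$. Suppose $|\sqrt{\nu(G_{j,i})}-\sqrt{\nu'(G_{j,i})}|\le\zeta$ for all $j,i$. Then their means differ by at most*
$$40(k+2)\zeta\sigma+24\cdot2^k\zeta^2.$$

*Proof.* Let $y_0$ be an integer nearest to the mean of $\nu$. No support point is closer to the mean, so $\mathbb E_\nu(y-y_0)^2\le2\sigma^2$.

For $j\ge0$, choose a multiple $b_j$ of $2^{j-1}$ with $y_0-b_j\in[\frac14 2^j,\frac34 2^j)$, and set
$$R_j(y)=2^j\lfloor(y-b_j)/2^j\rfloor.$$
Then $|R_j(y)-(y-y_0)|\le\frac34 2^j$, and $R_j(y)=0$ when $|y-y_0|\le2^{j-2}$. On $\{0,\dots,2^k\}$ we have $R_0(y)=y-y_0$ and $R_{k+2}=0$. Hence
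$$y-y_0=\sum_{j=0}^{k+1}D_j(y),\qquad D_j=R_j-R_{j+1}.$$

Both $R_j$ and $R_{j+1}$ depend only on $\lfloor y/2^{j-1}\rfloor$, and both increase by $2^{j+1}$ when $y$ does. So $D_j$ is constant on each $G_{j,i}$. Its values are multiples of $2^j$ of magnitude at most $\frac94 2^j$, so $|D_j|\le2^{j+1}$.

Call a cell $G_{j,i}$ active if $D_j$ is nonzero on it. The cell containing $y_0$ is not active, so at most three are. Every point of an active cell has $|y-y_0|>2^{j-2}$. By Markov's inequality, the active cells have total $\nu$-mass at most $32\sigma^2/4^j$.

Each cell satisfies $|\nu(G)-\nu'(G)|\le2\zeta\sqrt{\nu(G)}+\zeta^2$. By Cauchy–Schwarz,
$$|\mathbb E_\nu D_j-\mathbb E_{\nu'}D_j|\le2^{j+1}\big(2\zeta\sqrt{96}\,\sigma2^{-j}+3\zeta^2\big)\le40\zeta\sigma+6\cdot2^j\zeta^2.$$
Summing over $j$ proves the claim. ∎

**The subroutine Lower.** Let $f=\eta Z$ with $Z:\mathcal S\to\{0,\dots,2^k\}$. Call the event estimator on the $4(k+2)$ sets $Z^{-1}(G_{j,i})$ with precision
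$$m_k=2^{11}(k+2)^22^k/\eta.$$
At each $(s,a)$, consider the distributions on $\{0,\dots,2^k\}$ whose cell probabilities are all within $m_k^{-1/2}$ of these estimates in square root. Return $\eta$ times their smallest mean, or $0$ if there are none.

**Lemma 10.** *If these estimates satisfy (2), then $0\le Pf-\mathrm{Lower}(f,k)\le\eta+2^{-k}\mathbb Vf$.*

*Proof.* The true law of $Z$ is feasible, which gives the first inequality. Apply Lemma 9 to that law and the minimizer, with $\zeta=2m_k^{-1/2}$. The means differ by at most
$$80(k+2)\sqrt{\frac{\mathbb VZ}{m_k}}+\frac{96\cdot2^k}{m_k}\ \le\ \frac{\eta\,\mathbb VZ}{2^k}+\frac{(1600(k+2)^2+96)\,2^k}{\eta\,m_k}\ \le\ \frac{\eta\,\mathbb VZ}{2^k}+1.$$
The first step uses the AM–GM inequality and $\eta\le1$. Multiply by $\eta$. ∎

### A.2 Proof of Lemma 1

The argument of $\mathrm{Lower}(\cdot,k)$ always takes values in $\eta\{0,\dots,2^k\}$. It is called $T/2^{k+1}$ times for each $k<J$. The total precision is therefore
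$$\sum_{k<J}\frac{T}{2^{k+1}}\,4(k+2)m_k\le2^{12}(J+1)^4\,T/\eta.$$

Now assume that all estimates satisfy (2). Write $f_{k,t}=u_{t_k}-u_{t_k^-}$. For $t<T$, the function $u_t$ is the sum of $f_{k,t}$ over the positions $k$ of the nonzero binary digits of $t$. The function $\ell_t$ is the sum of the corresponding lower estimates. By Lemma 10, after adding nonnegative terms for the other positions,
$$0\le Pu_t-\ell_t\le\sum_{k<J}\big(\eta+2^{-k}\mathbb Vf_{k,t}\big).\tag{5}$$

**Step 1: drift of the counters.** Suppose $s$ fails at time $t$. Since $\ell_t\le Pu_t\le Pu_{t+1}$, we have $(r-\mathcal Lu_{t+1})(s,a)<g$ for every $a$. This persists while $s$ passes, because its counter stays fixed and the others do not decrease. Thus
$$u_t(s)>0\quad\Longrightarrow\quad(r-\mathcal Lu_t)(s,a)\le g\ \text{ for all }a.\tag{6}$$
This proves part 3. If $u_t(s)=0$, then $\mathcal Lu_t(s,a)\ge0$. Since $r\ge0$ and $g\le1$, we conclude that $\mathcal Lu_t\ge-1$ everywhere, for all $t$.

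**Step 2: estimation error.** Let $f=f_{k,t}$, so that $0\le f\le\eta2^k$. By Step 1, $-\mathcal Lf\le1+\mathcal Lu_{t_k^-}$, and the right side is nonnegative. Bound the variance at $(s,a)$ by the second moment about $f(s)$:
$$\mathbb Vf\le\mathcal L(f^2)-2f(s)\,\mathcal Lf\le\mathcal L(f^2)+2\eta2^k\big(1+\mathcal Lu_{t_k^-}\big).$$
Substituting in (5) gives
$$Pu_t-\ell_t\le3J\eta+\mathcal L\Phi_t.\tag{7}$$

**Step 3: the scores.** The $k$th summand of $\Phi_t$ changes only when $t_k$ increases by $2^k$. It then increases by at most $3\eta^22^k$. So $\Phi_t-3\eta^2\sum_kt_k$ is nonincreasing in $t$, and
$$z_{t+1}(s)-z_t(s)\le\eta\,\mathbf 1\{s\text{ passes at time }t\}.\tag{8}$$
Also $z_0=0$, so $w\ge0$. Since $\Phi_T\ge0$ and $6J\eta\le1$,
$$w\ge z_T\ge\eta T/2-u_T.\tag{9}$$

**Step 4: the certificate.** Suppose $w(s)>0$, and let $t+1$ be the first time attaining it. By (8), $s$ passes at time $t$ and $z_t(s)\ge w(s)-\eta$.

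At the pair $(s,\pi(s))$, the passing condition and (7) give $r+\mathcal Lz_t\ge g-(3J+1)\eta$. Since $w\ge z_t$ everywhere, we also have $\mathcal Lw\ge\mathcal Lz_t-\eta$ at that pair. Hence
$$w(s)>0\quad\Longrightarrow\quad(r+\mathcal Lw)(s,\pi(s))\ge g-5J\eta.\tag{10}$$
If the test accepts, this holds at every state, which proves part 1.

**Step 5: comparators.** Suppose $\rho_M\ge g$, and let $v$ attain the maximum defining $\rho_M$. We show by induction that $u_t\le v$. This holds at $t=0$.

Suppose $u_t\le v$. If $u_t(s)+\eta\le v(s)$, then $u_{t+1}(s)\le v(s)$ in any case. Otherwise,
$$\max_a(r-\ell_t)(s,a)+u_t(s)\ge\max_a(r-Pv)(s,a)+v(s)-\eta\ge g-\eta,$$
so $s$ passes and its counter does not move. Thus $u_T\le M<\eta T/2$, and (9) proves part 2.

**Step 6: upper certificates.** Under the hypotheses of part 4, let $s_1$ maximize $w-h^\star$. If $w(s_1)>0$, then (10) and the optimality equation give $\mathcal L(w-h^\star)(s_1,\pi(s_1))>0$. This is impossible at a maximum. So $w(s_1)=0$, and
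$$w\le h^\star-h^\star(s_1)\le\|h^\star\|_{\rm span}<\eta T/2.$$
By (9), $u_T>0$ everywhere. ∎

### A.3 Proof of Theorems 2 and 3

Each estimator call uses fresh queries, so its failure bound holds conditionally on the past. Suppose all calls succeed. By parts 1 and 2 of Lemma 1, the output of $\mathrm{Bisect}(\eta,T)$ satisfies
$$\rho^\pi\ge g_--5J\eta,\qquad g_-\ge\rho_M-\eta\quad\text{for all }M<\eta T/2.\tag{11}$$
For the second inequality, the final $g_+$ either equals $1$ or was not accepted, so $g_+\ge\rho_M$.

*Proof of Theorem 2.* The algorithm runs at most $q^2$ tests, each with $J\le q$ and $T/\eta=n$. The total precision, and hence the number of calls, is at most $\bar n$. This gives the query bound and shows that all calls succeed with probability at least $1-\delta$. On that event, $\rho^{\widehat\pi}\ge\widehat\rho$ by (11).

Fix $M$, and choose a power of two $\eta$ with
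$$\sqrt{2(M+1)/n}\le\eta<2\sqrt{2(M+1)/n}.$$
If $\eta\le1/(6q)$, the algorithm uses this step size, and $\eta T/2\ge M+1$. Then (11) gives $\widehat\rho\ge\rho_M-6q\eta$. If $\eta>1/(6q)$, the same inequality holds because $\widehat\rho\ge0$. Finally, $6q\eta\le17q\sqrt{(M+1)/n}$, and (1) gives the last inequality of the theorem. ∎

*Proof of Theorem 3.* Round $i$ runs at most $J$ tests, so its total precision is at most $n_i$. All calls in all rounds therefore succeed with probability at least $1-\delta$. On that event, (11) and part 3 of Lemma 1 show that the bounds are valid at stopping. Their difference is $12J\eta\le\varepsilon$.

Let $I$ be the first $i\ge1$ with $2^i>\|h^\star\|_{\rm span}$, so that $2^I\le2H$. If round $I$ is reached, (1) and (11) give $g_-\ge\rho^\star-\eta$. Then $\widehat U>\rho^\star+5J\eta$, so the algorithm stops, by part 4 of Lemma 1 or because $\widehat U\ge1$.

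Let $\Lambda=\log(4H/\varepsilon)$. In rounds $i\le I$, the choice of $\eta$ gives $\eta\ge c\varepsilon/\Lambda$ and $J\le C\Lambda$. Thus $n_i\le C\Lambda^72^i/\varepsilon^2$. For a large enough constant in $\bar n$, we get $\sum_{i\le I}n_i\le\bar n$ and $2^in_i\le\bar n^2$. Regularity gives the query bound. ∎

### A.4 Proof of Theorem 4 and Corollary 5

Fix $E$ and $m$, and write $p_x=P(E|x)$. Take $R=1$ for the first assertion and $R=\lceil3\log(2SA)\rceil$ for the second. Let $b=\lceil9\sqrt m\rceil$ and $L=Rb^2$.

**Construction.** A *trial at $x$* lasts $L+1$ steps and has zero reward. In its first step, the action chooses a guess $y\in\{0,1/b,\dots,1\}$ or abstains. The next $L$ steps draw bits of mean $p_x$ and count the number $N$ of ones. The trial passes if a guess was made and $|\sqrt{N/L}-y|\le5/b$.

An *attempt at $x$* consists of $R$ trials followed by $R(L+1)$ payout steps. These have reward $1$ if all trials passed and $0$ otherwise. Between trials, the state retains only $x$, the trial number, and whether a failure has occurred. Actions matter only at the first step of a trial. Every attempt has length $\tau=2R(L+1)$.

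For the first assertion, every attempt is followed by another at the same $x$. For the second, a successful attempt moves to the next $x$ in a fixed cyclic order, and a failed attempt repeats $x$. Both constructions are driven MDPs.

**Accuracy of a trial.** For $p_x>0$,
$$\mathbb E\big(\sqrt{N/L}-\sqrt{p_x}\big)^2\le\mathbb E(N/L-p_x)^2/p_x\le1/L.$$
For $p_x=0$ the left side vanishes. So the deviation exceeds $4/b$ with probability at most $1/(16R)$. The guess nearest $\sqrt{p_x}$ therefore passes with probability at least $1-1/(16R)$. A guess farther than $9/b$ from $\sqrt{p_x}$ passes with probability at most $1/16$.

In the second construction, the starting states of attempts thus communicate. Every state leads to one of them within $\tau$ steps under every policy. That MDP is therefore weakly communicating.

**A comparator.** Mix the nearest guess with abstention so that every trial passes with probability exactly $1-1/(16R)$. This policy $\pi$ has constant gain
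$$g=\tfrac12\big(1-1/(16R)\big)^R\ge15/32.$$
Let $h(s)$ be the expected sum of $r-g$ from $s$ until the current attempt ends. It vanishes at starting states, so it solves $g+h=r_\pi+P_\pi h$. Its values lie in $[-g\tau,(1-g)\tau]$. Hence $h^\pi=h-P_\pi^\infty h$ has span at most $2\tau\le404R^2m$.

**Decoding.** Run the assumed learner with $H=404R^2m$. With probability at least $1-\delta$, its policy has gain at least $11/32$ from every state.

Let $q_{x,i}$ be its probability of passing trial $i$ at $x$ when no failure has occurred, and let $\sigma_x=\prod_iq_{x,i}$. In the first construction, the gain at $x$ is $\sigma_x/2$, so $\sigma_x\ge11/16$. In the second, the gain is $SA/(2\sum_x\sigma_x^{-1})$, interpreted as zero if some $\sigma_x$ vanishes. So $\sigma_x\ge1/(2SA)$ and $\sigma_x^{1/R}\ge e^{-1/3}>11/16$.

In both cases, AM–GM gives $R^{-1}\sum_iq_{x,i}\ge11/16$ for every $x$. Average the policy's $R$ action distributions at these choice states. If this average puts mass $\lambda$ on guesses within $9/b$ of $\sqrt{p_x}$, then $\lambda+(1-\lambda)/16\ge11/16$. So $\lambda\ge2/3$.

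Any median of the averaged distribution, counting abstention as $0$, is therefore within $9/b\le m^{-1/2}$ of $\sqrt{p_x}$. Its square is the required estimate. ∎

*Proof of Corollary 5.* For $1\Rightarrow2$, apply Theorem 2 with a power of two $n'=O(n\log^2(2n))$ satisfying $17\log_2n'\le\sqrt{n'/n}$. For driven MDPs, also use $2\psi(m,\delta/2)\le\psi(2m,\delta/2)$. For $2\Rightarrow3$, take $n=64(H+1)$. Theorem 4 gives $3\Rightarrow1$. ∎

### A.5 Proof of Theorem 6

Fix $E$, and write $p(x)=P(E|x)$ for $x\in\mathcal S\times\mathcal A$.

**Reduction to one scale.** For parts 1 and 2, let $j^\star=\lceil\log_2m\rceil$, and let $\mathcal X_0$ contain all pairs. For $j=0,\dots,j^\star-1$, set
$$v_j=2^{-j},\qquad\alpha_j=\tfrac18\sqrt{v_j/m}\le v_j/8.$$
Given that $p\le v_j$ on $\mathcal X_j$, we will obtain $\widehat p_j$ with $|\widehat p_j-p|\le\alpha_j$ on $\mathcal X_j$. Clip it to $[0,1]$ and put
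$$\mathcal X_{j+1}=\{x\in\mathcal X_j:\ \widehat p_j(x)+\alpha_j\le v_j/2\}.$$
Then $p\le v_j/2$ on $\mathcal X_{j+1}$, so the induction continues.

On $\mathcal X_j\setminus\mathcal X_{j+1}$ we have $p\ge v_j/4$, and we output $\widehat p_j$. Its error in square root is at most $\alpha_j/\sqrt p\le m^{-1/2}$. On $\mathcal X_{j^\star}$ we have $p\le1/m$, and we output $0$.

It remains to handle one scale $(\mathcal X,v,\alpha)$ with failure probability $\delta'=\delta/(j^\star+1)$. We will use $v/\alpha^2=64m$ and $1/\alpha\le8m$.

**Affine classes.** Write $p=p_0+\phi^\top\theta$ with $p_0,\phi$ known. By reducing $d$, assume that $\phi(\mathcal X)$ spans $\mathbb R^d$. We use a classical determinant-maximizing design. Choose $N\ge2d$ points of $\mathcal X$, allowing repeats, to maximize the determinant of $G=\sum_i\phi_i\phi_i^\top$.

Adjoin any $x\in\mathcal X$. The $N+1$ leverage scores sum to $d$, and deleting a point multiplies the determinant by one minus its score. By optimality, $x$ has the smallest score. Writing $\lambda=\phi(x)^\top G^{-1}\phi(x)$, this gives $\lambda/(1+\lambda)\le d/(N+1)$, so $\lambda\le2d/N$.

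Sample once at each design point, record membership in $E$, and let $\widehat\theta$ be the least-squares estimate. For any $y$ in the ellipsoid $y^\top G^{-1}y\le2d/N$,
$$y^\top(\widehat\theta-\theta)=\sum_ic_i\xi_i,\qquad c_i=y^\top G^{-1}\phi_i,\qquad\sum_ic_i^2\le\frac{2d}N,\qquad|c_i|\le\frac{2d}N.$$
The $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and variance at most $v$. By Bernstein's inequality, the sum has magnitude at most $2\sqrt{dvL/N}+2dL/N$ with probability at least $1-2e^{-L}$.

Take a union bound either over the at most $SA$ features, or over a $1/2$-net of the ellipsoid in its own norm. The net has at most $5^d$ points and costs a factor of two. So $N=CdmL$ suffices, with
$$L=C\big(\min\{d,\log(2SA)\}+\log(1/\delta')\big).$$
Summing over scales proves part 1.

**Bounded eluder dimension.** Let $\beta=\alpha/(2\sqrt d)$, and start with all of $\mathcal F_E$. While two surviving functions differ by more than $\alpha$ at some $x\in\mathcal X$, estimate $p(x)$ by a sample mean. Discard the functions farther than $\beta$ from that mean at $x$.

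At most $d$ points are selected. Indeed, over at most $d$ previous points, any two survivors have total squared difference at most $4d\beta^2=\alpha^2$. So $d+1$ selected points would violate the eluder bound.

By Bernstein's inequality, all sample means are $\beta$-accurate with probability at least $1-\delta'$ if each uses
$$C(v/\beta^2+1/\beta)\log(2d/\delta')\le C'dm\log(2d/\delta')$$
samples. Then $p$ survives, and any final survivor is $\alpha$-accurate on $\mathcal X$. Summing over points and scales proves part 2.

**Shared sources.** Let $L=\log(2SA/\delta)$. Draw $N=\lceil8mL\rceil$ samples from every source, and use them to simulate $N$ transitions at every pair. At a fixed pair these transitions are independent. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$|\widehat p-p|\le\tfrac12\sqrt{p/m}+\tfrac1{12m}\quad\text{at every pair.}$$
Let $\Delta=|\sqrt{\widehat p}-\sqrt p|$. Since $|\widehat p-p|\ge\Delta\max\{\Delta,\sqrt p\}$, this forces $\Delta\le m^{-1/2}$. ∎

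## Appendix B: Examples

### B.1 Proof of Theorem 7

We use a standard hypercube construction, as in Wu, Zhou and Gu (2022). Let $\beta=28\varepsilon\le1/2$ and $\theta\in\{\pm1\}^{K\times k}$.

States $1,\dots,K$ have reward $0$, and state $\star$ has reward $1$. The actions are $a\in\{\pm1\}^k$. From $i$, move to $\star$ with probability
$$\frac{1+\beta\langle a,\theta_i\rangle/k}{2H},$$
and otherwise to a uniform state in $[K]$. From $\star$, move to a uniform state in $[K]$ with probability $1/(2H)$, and otherwise stay.

This is a linear MDP, with features $(e_i,e_i\otimes a)$ and one more coordinate for $\star$. To realize it with sources, let source $i$ output $(j,\pm1)$ with probability $(1\pm\beta\theta_{ij})/(2kH)$, and a blank otherwise. The move to $\star$ occurs when the output is $(j,a_j)$ for some $j$.

For a policy $\pi$, let
$$y=\frac1{Kk}\sum_{i,j}\theta_{ij}\,\mathbb E_{a\sim\pi(i)}a_j\in[-1,1].$$
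Its gain is $(1+\beta y)/(2+\beta y)$. The optimal policy has $y=1$ and span $2H/(2+\beta)\le H$. The suboptimality of $\pi$ is at least $\beta(1-y)/7$, so an $\varepsilon$-optimal policy has $y\ge3/4$.

Flipping $\theta_{ij}$ affects only queries at index $i$. For a source query, the KL divergence is
$$\frac{\beta}{kH}\log\frac{1+\beta}{1-\beta}\le\frac{3\beta^2}{kH}.$$
For a next-state query, the probability of $\star$ changes by $\beta/(kH)$ and lies in $[1/(4H),3/(4H)]$. The divergence is then at most $8\beta^2/(k^2H)$. Let $\kappa$ be the applicable bound.

Take $\theta$ uniform and consider any algorithm making at most $N$ queries. By the chain rule, the divergence between transcripts, averaged over $\theta,i,j$, is at most $\kappa N/K$. Pairing each $\theta$ with its flip and applying the Pinsker and Jensen inequalities gives $\mathbb Ey\le\sqrt{\kappa N/(2K)}$.

If $N\le K/(8\kappa)$, then $\mathbb Ey\le1/4$. Markov's inequality for $y+1$ gives $\Pr(y\ge3/4)\le5/7<3/4$. Both bounds follow. ∎

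### B.2 Proof of Theorem 8

Let $Y=\lceil(H/\varepsilon)^4\rceil$ and $\beta=\varepsilon/H$. The source draw $\xi$ is uniform on $[Y]$. The states are $[Y]\cup\{\star,\circ\}$. We subtract $1/2$ from all rewards, which changes no policy comparison. In the table, the state stays where it is unless a move is specified.

| State | Action | Reward | Move |
|---|---|---|---|
| $y\in[Y]$ | hold | $0$ | to $\star$ if $\xi=y$; otherwise to $\xi$ with probability $\beta$ |
| $y\in[Y]$ | redraw | $-\varepsilon$ | to $\xi$ |
| $\star$ | wait | $1/2$ | to $\xi$ with probability $1/H$ |
| $\star$ | drop | $-1/2$ | to $\circ$ |
| $\circ$ | stay | $-\varepsilon$ | none |
| $\circ$ | leave | $-1/2$ | to $\xi$ with probability $1/H$ |

**The true MDP.** It is communicating. The optimality equation is solved by
$$\rho^\star=\frac{H}{2(Y+H)},\qquad h(y)=0,\qquad h(\star)=H\big(\tfrac12-\rho^\star\big),\qquad h(\circ)=-H\big(\tfrac12+\rho^\star\big).$$
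The unique gain-optimal policy holds, waits and leaves, and it has one recurrent class. So $\rho^\star\ge0$ and $\|h^\star\|_{\rm span}=H$.

**The empirical MDP.** With probability at least $1-n^2/(2Y)\ge0.99$, the samples are distinct. Assume this, let $\mathcal D$ be their set, and fix any $\gamma$.

Under hold and wait, let $V_1$ be the common empirical value on $\mathcal D$, and let $V_1+\Delta$ be the value of $\star$. The two Bellman equations give
$$\Delta=\frac{1/2}{1-\gamma+\gamma/H+\gamma/n}\le\frac H2,\qquad\widehat g:=(1-\gamma)V_1=\frac{\gamma\Delta}n\in\Big(0,\frac\varepsilon2\Big].$$
Given these values, the best value at $\circ$ is at most $V_1$. So dropping, and redrawing from $\mathcal D$, are strictly worse. The displayed values are therefore optimal, and every optimal policy holds on $\mathcal D$ and waits at $\star$.

**Short horizons.** Suppose $1-\gamma>6\varepsilon/H$. Relative to staying at $\circ$ forever, the advantage of leaving is
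$$-\frac12+\varepsilon+\frac{\gamma(\widehat g+\varepsilon)}{(1-\gamma)H}<-\frac14+\varepsilon<0.$$
Every optimal policy therefore stays. Its true gain from $\circ$ is $-\varepsilon\le\rho^\star-\varepsilon$.

**Long horizons.** Suppose $1-\gamma\le6\varepsilon/H$. Then $\gamma\ge1/2$ and $\Delta\ge H/4$, so $\widehat g\ge H/(8n)$.

At $y\notin\mathcal D$, redrawing has empirical value $-\varepsilon+\gamma V_1$. Put $\kappa=1-\gamma(1-\beta)$, so that $\kappa\le7\varepsilon/H\le7/12$. The advantage of redrawing over holding once is
$$(1-\kappa)\widehat g-\kappa\varepsilon\ge\frac{5H}{96n}-\frac{7\varepsilon^2}H>0,$$
where the last step uses $n\le H^2/(140\varepsilon^2)$. Every optimal policy therefore redraws outside $\mathcal D$.

Run such a policy in the true MDP, on the closed class $[Y]\cup\{\star\}$. Let $\mu$ be the stationary mass of $\mathcal D\cup\{\star\}$. The probability of entering this set from outside is $n/Y$. The probability of leaving it from any of its states is at least $\beta(1-n/Y)\ge\beta/2$. Balancing the flows gives
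$$\mu\le\frac{2n}{\beta Y}\le\frac\varepsilon2.$$
The true gain is thus at most $-\varepsilon+\mu\le\rho^\star-\varepsilon/2$. ∎
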